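\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}[teo]{Proposition}
\newtheorem{cor}[teo]{Corollary}
\newtheorem{pro}[teo]{Problem}
\newtheorem{algo}[teo]{Algorithm}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{rem}[teo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\G}{\mathcal G}
\newcommand{\CC}{\mathscr C}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\title[A speed limit for splitting methods]{A Speed Limit for Convergent Splitting Methods with Fixed Coefficients, Nearly Attained on Every Instance}
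\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how fast one given monotone inclusion $0\in Ax+L^*BLx+Cx+Dx$, with $C$ Lipschitzian and $D$ cocoercive, can be solved by splitting. We consider all methods whose coefficients are fixed in advance and whose primal-dual iterates are bounded on every solvable instance with given constants, in every Hilbert space. Memory, momentum, and step-sizes are arbitrary. We prove that, on each instance and from each starting point, $n$ applications of $L$ and $L^*$ move such a method at most a constant times as far as one exact proximal step with parameter of order $n$. Hence the error bound modulus of an instance is a lower bound, up to a constant depending on the method, for its complexity on that same instance, taken over a ball of starting points. An anchored and restarted variant of Rold\'an's Forward Primal-Dual Half-Forward algorithm matches this bound up to a logarithmic factor and constant changes of radius and accuracy. It also attains, with no logarithm, every polynomial rate that any of these methods attains on bounded sets. Finally, we compare FISTA, on each composite convex problem and from the same starting point, with all bounded proximal gradient methods with fixed coefficients.

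\medskip
\noindent\textbf{Keywords.} \emph{Operator splitting, monotone inclusion, instance optimality, lower complexity bounds, error bounds.}

\medskip
\noindent 2020 \emph{Mathematics Subject Classification.} 47H05, 65K15, 90C25, 90C60.
\end{abstract}

\maketitle

\section{Introduction}

Many models in optimization, games, and imaging lead to the inclusion $0\in Ax+L^*BLx+Cx+Dx$. Here $A$ and $B$ are accessed through their resolvents, $L$ is linear, $C$ is Lipschitzian, and $D$ is cocoercive. For $C=0$ the standard method is that of Condat and V\~u \cite{Condat,Vu}, which extends \cite{CP}. Without the composite term it is the Forward-Backward-Half-Forward algorithm (FBHF) \cite{BD}, which extends \cite{Tseng}. Rold\'an \cite{Roldan} unified the two in the Forward Primal-Dual Half-Forward algorithm (FPDHF). He showed that it admits larger step-sizes than the methods of \cite{MBG}, and observed that this makes it faster on some deblurring problems.

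This raises the question of how far such improvements can go. Given one particular problem, how fast can a convergent splitting method be on it, and is there a single algorithm that is never much slower? We first review what is known.

Classical lower bounds are worst-case statements over a class of problems \cite{Nem,OX,PR,JY}. They produce one hard instance, whose dimension grows with the number of iterations, and they say nothing about any other instance. Restart schemes are optimal under error bounds in this same sense \cite{RA,AHLL}. The lower bounds of \cite{AS} for methods with fixed coefficients are worst-case bounds over a family of quadratic problems.

For a given instance, the available converse results concern a given iteration. Metric subregularity is necessary for linear convergence of suitable fixed point iterations \cite{LTT}. The rate it predicts for the Chambolle--Pock algorithm is tight on some instances \cite{LY} and loose on others \cite{Fercoq}. For linear equations, polynomial inequalities give converse theorems for semi-iterative methods \cite[Chapter~6]{EHN}. In stochastic optimization, a modulus of the instance bounds the local minimax risk \cite{CDLZ}. We know of no earlier lower bound that holds on every nonlinear instance for all convergent methods with fixed coefficients.

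In this article we prove such a bound. Let $M$ be the primal-dual operator of the problem, and let $\ell$ be the bound on $\|L\|$ for which a method is designed. Suppose that the coefficients of the method are fixed in advance and that its primal-dual iterates are bounded on all solvable instances with the given constants. The latter holds whenever the method has a weak convergence theorem in Hilbert spaces. Theorem~\ref{teo:speed} gives a constant $K$ such that, on every instance and from every $p_0$, the point $p_n$ obtained with $n$ applications of $L$ and $L^*$ satisfies
\[
\|p_n-p_0\|\le 2K\,\|p_0-J_{(4n/\ell)M}\,p_0\|.
\]
For this class of methods we deduce the following.
\begin{itemize}
\item If one of them reduces the residual by a large fixed factor at cost $n$, an anchored FPDHF halves it in $O(n)$ iterations from the same starting point.
\item With complexity measured over a ball of starting points, the restarted anchored FPDHF is within a logarithmic factor of each of them on each instance, up to constant changes of radius and accuracy. For polynomial rates the logarithm disappears (Theorem~\ref{teo:main}).
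\item On a given instance, one of them reaches distance $\varepsilon$ from the solutions at cost $O(\varepsilon^{-s})$ on bounded sets if and only if a H\"older error bound with exponent $1/(1+s)$ holds on bounded sets (Corollary~\ref{cor:holder}).
\end{itemize}

The new ingredient is the lower bound. Its proof ties many copies of the given problem together so that an approximate solution becomes an exact one. It uses the finite speed at which information travels along a graph, an idea familiar from chain constructions \cite{OX} and decentralized optimization \cite{Scaman}. The upper bound adapts known tools to the metric of FPDHF: Halpern's anchoring \cite{Halpern}, the potential function of \cite{Diak,LK,COZ}, and residual-based restarts \cite{AHLL,LY2}.

Section~\ref{sec:pro} defines the problem, the methods, and the algorithm, and Section~\ref{sec:pre} fixes notation. The main results are proved in Section~\ref{sec:conv}. Section~\ref{sec:app} treats an explicit example and problems without a composite term, including FISTA. Section~\ref{sec:step} returns to step-sizes.

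\section{Problem Statement and Proposed Algorithm}\label{sec:pro}

We fix positive constants $\ell,\zeta,\beta$ and set $\Lambda=\ell+\zeta+1/\beta$.

\begin{pro}\label{pro:main}
Let $\HH$ and $\G$ be real Hilbert spaces, let $L\colon\HH\to\G$ be linear with $\|L\|\le\ell$, let $C\colon\HH\to\HH$ be $\zeta$-Lipschitz, and let $D\colon\HH\to\HH$ be $\beta$-cocoercive. Let $A\colon\HH\to2^\HH$ and $B\colon\G\to2^\G$ be such that $A+C$ and $B$ are maximally monotone. Find a point in the set $\bm Z$ of zeros of
\[
M\colon(x,u)\mapsto\big((A+C+D)x+L^*u\big)\times\big(B^{-1}u-Lx\big).
\]
\end{pro}

An instance is \emph{solvable} if $\bm Z\neq\varnothing$. The results below hold for each of the following classes, and $\CC$ denotes any one of them.
\begin{itemize}
\item $\CC_1$: all instances. This is the setting of \cite{Roldan}.
\item $\CC_2$: those with $A$ maximally monotone and $C$ monotone.
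\item $\CC_3$: those arising from $\min_x f(x)+g(Lx)+h(x)+d(x)$, that is, $A=\partial f$, $B=\partial g$, $C=\nabla h$, and $D=\nabla d$, with all four functions proper, lower semicontinuous, and convex.
\end{itemize}
The resolvent $J_{sA}=(\id+sA)^{-1}$ is single-valued and everywhere defined for $0<s<1/\zeta$ in $\CC_1$, and for all $s>0$ in $\CC_2$ and $\CC_3$. Only these parameters are allowed for $A$.

Given $p_0=(x_0,u_0)$, the instance \emph{centered at $p_0$} has the same $L$ and the operators
\begin{align*}
\hat Ax&=A(x_0+x)+Cx_0+Dx_0+L^*u_0, & \hat Cx&=C(x_0+x)-Cx_0,\\
\hat B^{-1}u&=B^{-1}(u_0+u)-Lx_0, & \hat Dx&=D(x_0+x)-Dx_0.
\end{align*}
It belongs to the same class and its primal-dual operator is $M(p_0+\cdot)$. Centering merely moves the starting point to the origin.

\begin{defi}\label{def:method}
A \emph{program} is a finite list of instructions. Each instruction forms a linear combination of the vectors of $\HH$, or of $\G$, produced by earlier instructions (the empty combination is $0$). It then applies one of $J_{s\hat A}$, $\hat C$, $\hat D$, $L$ in the first case, and one of $J_{s\hat B^{-1}}$, $L^*$ in the second. The output is $p_0$ plus a pair of such linear combinations. All coefficients and parameters $s$ are part of the program and do not depend on the instance or on $p_0$. The \emph{cost} is the number of instructions that apply $L$ or $L^*$.

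A \emph{method} is a sequence of programs, the $n$-th of which has cost at most $n$ and output denoted by $p_n$, for $n\ge1$. It is \emph{admissible} for $\CC$ if $(p_n)_{n\ge1}$ is bounded for every solvable instance in $\CC$ and every $p_0$.
\end{defi}

For example, FPDHF is unchanged by centering and each of its iterations has cost $2$. By \cite[Theorem~4.2]{Roldan} it converges weakly, and is therefore admissible, when its step-sizes satisfy
\begin{equation}\label{eq:steps}
\tau\sigma\ell^2+\tau^2\zeta^2+\frac{\tau}{2\beta}<1 .
\end{equation}
The definition also allows unlimited memory, inertia, relaxation, averaging, anchoring, scheduled restarts, and step-sizes that vary with the iteration or depend on the horizon $n$. Resolvents and evaluations of $C$ and $D$ are free of charge.

We compare all admissible methods with the following algorithm and its restarted version.

\begin{algo}[Anchored FPDHF]\label{algo:anch}
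Let $p\in\HH\times\G$, and set $\tau=1/(4\Lambda)$, $z_0=p$, and $w_0=0$. Writing $z_k=(x_k,u_k)$ and $w_k=(w_k^1,w_k^2)$, iterate
\begin{equation}\label{eq:algo}
(\forall k\ge0)\quad
\left\lfloor
\begin{array}{l}
\bar z_k=(\bar x_k,\bar u_k)=(p+kz_k)/(k+1)\\[1pt]
y_k=\bar x_k-\frac{k}{k+1}w_k^1\\[1pt]
x_{k+1}=J_{\tau A}\big(\bar x_k-\tau(L^*\bar u_k+Cy_k+Dy_k)\big)\\[1pt]
q_{k+1}=\tau(Cx_{k+1}-Cy_k)\\[1pt]
u_{k+1}=J_{\tau B^{-1}}\big(\bar u_k+\tau L(2x_{k+1}-\bar x_k-q_{k+1})\big)\\[1pt]
w_{k+1}=\bar z_k-z_{k+1}+(q_{k+1},0)\\[1pt]
r_{k+1}=5\|w_{k+1}\|+\|x_{k+1}-y_k\|.
\end{array}
\right.
\end{equation}
\end{algo}

An iteration uses the same operator evaluations as one of FPDHF: two of $C$, and one each of $D$, $L$, $L^*$, and the two resolvents.

\begin{algo}[Restarted anchored FPDHF]\label{algo:rest}
Perform one iteration of \eqref{eq:algo} with $p=p_0$ and set $(P_0,\rho_0)=(z_1,r_1)$. For $j=0,1,\dots$, stop if $\rho_j=0$. Otherwise perform \emph{stage $j$}: run \eqref{eq:algo} with $p=P_j$ until the first $k\ge1$ with $r_k\le\rho_j/2$, and set $(P_{j+1},\rho_{j+1})=(z_k,r_k)$. The output after $n$ iterations in total is the last $P_j$ computed.
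\end{algo}

\section{Preliminaries and Notation}\label{sec:pre}

We refer to \cite{BC} for monotone operator theory. The space $\HH\times\G$ carries the product scalar product. For it, $M$ is maximally monotone, being a maximally monotone operator plus a continuous monotone one. Set $|Mp|=\inf\{\|w\| : w\in Mp\}$, with $\inf\varnothing=+\infty$. We use the standard facts \cite[Chapter~23]{BC}
\begin{equation}\label{eq:yosida}
\|p-J_{tM}p\|\le t|Mp|,\qquad t\mapsto\|p-J_{tM}p\|/t\ \text{ is nonincreasing}.
\end{equation}
Cocoercivity and Young's inequality give, for all $x,x',y,y'\in\HH$,
\begin{equation}\label{eq:coco}
\scal{Dy-Dy'}{x-x'}\ge-\frac1{4\beta}\|(x-y)-(x'-y')\|^2 .
\end{equation}

We measure the error at $p$ by the distance $\dist(p)=\inf_{z\in\bm Z}\|p-z\|$ or by the residual
\[
\res(p)=\|p-J_{M/\Lambda}\,p\|\le|Mp|/\Lambda .
\]
For a solvable instance we fix $\hat z\in\bm Z$ and write $\mathbb B_R$ for the closed ball of radius $R$ around $\hat z$. For $e\in\{\dist,\res\}$, the \emph{complexity of a method on this instance} is
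\[
N^e(R,\varepsilon)=\inf\big\{n\ge1 : e(p_k)\le\varepsilon\text{ for all }k\ge n\text{ and all }p_0\in\mathbb B_R\big\}.
\]
We write $N_*^e(R,\varepsilon)$ for the same quantity for Algorithm~\ref{algo:rest}, counted in iterations. The \emph{error bound modulus} of the instance is
\[
\kappa(R,\varepsilon)=\sup\Big\{\frac{\dist(z)}{|Mz|} : z\in\mathbb B_R\cap\dom M,\ \dist(z)>\varepsilon\Big\}\in[0,+\infty],
\]
with $\sup\varnothing=0$. It does not depend on any algorithm.

\section{Convergence Theory}\label{sec:conv}

We begin with a uniform boundedness principle.

\begin{prop}\label{prop:ubp}
For every method that is admissible for $\CC$ there exists $K\ge1$ such that, for every solvable instance in $\CC$, every $p_0$, and every $n\ge1$,
\begin{equation}\label{eq:K}
\|p_n-p_0\|\le K\dist(p_0).
\end{equation}
\end{prop}

\begin{proof}
If $p_0\in\bm Z$, every instruction returns $0$, so $p_n=p_0$. Suppose that no $K$ works. Then for each $j\ge1$ there are a solvable instance, a point $p_0$, and an index $n_j$ with $\|p_{n_j}-p_0\|>4^j\dist(p_0)>0$. After centering we may assume that $p_0=0$ and $C_j0=D_j0=0$, where the subscript refers to the $j$-th instance.

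For $\lambda>0$, replacing each $T\in\{A_j,B_j^{-1},C_j,D_j\}$ by $\lambda T(\cdot/\lambda)$ preserves the class. It multiplies by $\lambda$ the solutions and all vectors produced by a program. We may thus assume that the $j$-th instance has a solution $(x_j^*,u_j^*)$ of norm $2^{-j}$ and that $\|p_{n_j}\|>2^j$.

Consider the Hilbert direct sum of these instances. The operators $\bigoplus L_j$, $\bigoplus C_j$, and $\bigoplus D_j$ are everywhere defined and have the constants $\ell,\zeta,\beta$. The graphs of $\bigoplus A_j$, $\bigoplus(A_j+C_j)$, and $\bigoplus B_j^{-1}$ are nonempty, because the following sequences are square summable:
\[
\big(x_j^*,-C_jx_j^*-D_jx_j^*-L_j^*u_j^*\big)\in\gra A_j,\qquad(u_j^*,L_jx_j^*)\in\gra B_j^{-1}.
\]
A direct sum of maximally monotone operators with nonempty graph is maximally monotone. Indeed, the resolvents of the summands are nonexpansive and send one square summable sequence to another, hence send all square summable sequences to such sequences, and Minty's theorem applies. Direct sums also preserve cyclic monotonicity, so in $\CC_3$ the four operators are again subdifferentials by Rockafellar's theorem.

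The direct sum is therefore an instance in $\CC$, solved by $(x_j^*,u_j^*)_{j\ge1}$. Programs act on it componentwise. Starting from $0$ we get $\|p_{n_j}\|>2^j$ for all $j$, which contradicts admissibility.
\end{proof}

Inequality \eqref{eq:K} compares the displacement with the distance to an exact solution. The next theorem shows that approximate solutions restrain the method as well.

\begin{teo}[Speed limit]\label{teo:speed}
Let a method be admissible for $\CC$ and let $K$ satisfy \eqref{eq:K}. Then, for every instance in $\CC$, solvable or not, every $p_0$, and every $n\ge1$,
\begin{equation}\label{eq:speed}
\|p_n-p_0\|\le2K\,\|p_0-J_{(4n/\ell)M}\,p_0\|\le\frac{8Kn}{\ell}\,|Mp_0|.
\end{equation}
\end{teo}

\begin{proof}
The second inequality is \eqref{eq:yosida}. For the first we center the instance, so that $p_0=0$ and $C0=D0=0$. Set
\[
t=4n/\ell,\qquad z=(\bar x,\bar u)=J_{tM}0,\qquad w=(a,b)=-z/t\in Mz,\qquad m=4n+2 .
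\]
We place $m$ copies of the problem on a cycle, constrain neighbors to agree, and pin one copy at $z$.

\emph{Step 1: the new instance.} We call the elements of $\mathbb Z/m\mathbb Z$ sites and write $|i|$ for the distance from $i$ to $0$ along the cycle. On $\HH^m$ and on $\G^m$ define
\[
(E\bm x)^i=\tfrac12(x^i+x^{i-1}),\qquad(\Delta\bm x)^i=\tfrac12(x^i-x^{i-1}).
\]
Then $(\Delta^*\bm x)^i=\frac12(x^i-x^{i+1})$ and
\begin{equation}\label{eq:par}
\|E\bm x\|^2+\|\Delta\bm x\|^2=\|\bm x\|^2 .
\end{equation}
Let $\HH'=\HH^m\times\G^m$, with elements $(\bm x,\bm\xi)$, and let $\G'=\G^m\times\HH^m$, with elements $(\bm u,\bm\eta)$. We call $\bm x,\bm u$ the main components and $\bm\xi,\bm\eta$ the auxiliary ones.

The operators $A'$, $C'$, $D'$, and $(B')^{-1}$ act site by site. They are zero on the auxiliary components. On the main components they equal $A$, $C$, $D$, and $B^{-1}$, except that at site $0$ we replace $A$ and $B^{-1}$ by the normal cone operators of $\{\bar x\}$ and $\{\bar u\}$. With $L$ acting site by site, set
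\[
L'(\bm x,\bm\xi)=(E^*LE\bm x+\ell\Delta^*\bm\xi,\ \ell\Delta\bm x),\quad\text{so that}\quad
(L')^*(\bm u,\bm\eta)=(E^*L^*E\bm u+\ell\Delta^*\bm\eta,\ \ell\Delta\bm u).
\]
By the Cauchy--Schwarz inequality in $\R^3$ and \eqref{eq:par},
\[
\scal{L'(\bm x,\bm\xi)}{(\bm u,\bm\eta)}
\le\ell\big(\|E\bm x\|\|E\bm u\|+\|\bm\xi\|\|\Delta\bm u\|+\|\Delta\bm x\|\|\bm\eta\|\big)
\le\ell\,\|(\bm x,\bm\xi)\|\,\|(\bm u,\bm\eta)\| .
\]
Thus $\|L'\|\le\ell$ and the new instance belongs to $\CC$. Centering it at $0$ leaves it unchanged.

\emph{Step 2: a solution of small norm.} For $i=1,\dots,m$, where $m$ represents site $0$, let $c_i=2i-m-1$ and
\[
x^i=\bar x,\qquad u^i=\bar u,\qquad\eta^i=c_i\,a/\ell,\qquad\xi^i=-c_i\,b/\ell .
\]
The auxiliary equations are $\Delta\bm u=0$ and $\Delta\bm x=0$, and they hold. For $1\le i\le m-1$ we have $\ell(\Delta^*\bm\eta)^i=-a$ and $\ell(\Delta^*\bm\xi)^i=b$. The main inclusions at such a site therefore read $0\in Mz-w$, which is true. At site $0$ they hold because both normal cones are the whole space.

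So this point is a solution. Since $\sum_ic_i^2=m(m^2-1)/3$ and $m\le6n$, its squared norm is at most
\begin{equation}\label{eq:solnorm}
m\|z\|^2+\frac{m^3}{3\ell^2t^2}\|z\|^2\le2m\|z\|^2 .
\end{equation}

\emph{Step 3: distant copies follow the original run.} Run the $n$-th program from $0$ on both instances. We claim that, as long as at most $j$ instructions have applied the linear operator or its adjoint, every vector produced on the new instance has the following property. At each site with $|i|>j$, its main component equals the corresponding vector of the original run and its auxiliary component is $0$.

We argue by induction on the instructions. Linear combinations preserve the property. So do $J_{sA'}$, $J_{s(B')^{-1}}$, $C'$, and $D'$: at a site $i\neq0$ they apply the original map to the main component and send the auxiliary component $0$ to $0$. Finally, the value of $L'(\bm x,\bm\xi)$ at site $i$ depends only on the sites $i-1$, $i$, $i+1$. If $(\bm x,\bm\xi)$ equals $(x,0)$ at these three sites, that value is $(Lx,0)$. The same holds for $(L')^*$. These two instructions therefore give the property with $j+1$ in place of $j$, which proves the claim.

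There are $m-(2n+1)=m/2$ sites with $|i|>n$, so the output $p_n'$ on the new instance contains $m/2$ copies of $p_n$. Applying \eqref{eq:K} to the new instance and using \eqref{eq:solnorm}, we obtain
\[
\frac m2\|p_n\|^2\le\|p_n'\|^2\le2K^2m\|z\|^2 ,
\]
that is, $\|p_n\|\le2K\|z\|$.
\end{proof}

The next proposition shows that Algorithm~\ref{algo:anch} does about as well as any point that the speed limit allows a method to reach. Let $V(x,u)=(x-\tau L^*u,\,u-\tau Lx)$, let $\scal{z}{z'}_V=\scal{Vz}{z'}$, and let $\|\cdot\|_V$ be the associated norm. Since $\tau\ell\le1/4$,
\begin{equation}\label{eq:V}
\tfrac34\|z\|^2\le\|z\|_V^2\le\tfrac54\|z\|^2,\qquad
\|(x,u)\|_V^2\ge(1-\tau^2\ell^2)\|x\|^2,\qquad\|(x,0)\|_V=\|x\|.
\end{equation}

\begin{prop}\label{prop:anch}
The iterates of Algorithm~\ref{algo:anch} satisfy the following for every $k\ge1$.
\begin{enumerate}
\item For every $(z,w)\in\gra M$,
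\begin{equation}\label{eq:rate}
\frac{|Mz_k|}{\Lambda}\le r_k\le\frac{15\|p-z\|}{k}+\frac{8\|w\|}{\Lambda}.
\end{equation}
\item For every $z\in\bm Z$,
\begin{equation}\label{eq:stab}
\|z_k-z\|_V\le\|p-z\|_V+\frac12\min\Big\{\frac{\|p-z\|_V}{\sqrt k},\ \frac{\sqrt k\,|Mp|}{\Lambda}\Big\}.
\end{equation}
\end{enumerate}
\end{prop}

\begin{proof}
For $k\ge1$ let $g_k=x_k-y_{k-1}$, $\epsilon_k=\tau\|g_k\|^2/(4\beta)$, and $G_k=\sum_{j=1}^kj^2\|g_j\|^2$. The two resolvent steps in \eqref{eq:algo} give
\begin{equation}\label{eq:incl}
\tau^{-1}Vw_k\in\big((A+C)x_k+Dy_{k-1}+L^*u_k\big)\times\big(B^{-1}u_k-Lx_k\big).
\end{equation}
Hence $|Mz_k|\le\|Vw_k\|/\tau+\|g_k\|/\beta\le\Lambda r_k$. By \eqref{eq:incl}, \eqref{eq:coco}, and the monotonicity of $A+C$ and $B^{-1}$, we have for $k\ge1$ and $(z,w)\in\gra M$
\begin{equation}\label{eq:mono}
\scal{w_{k+1}-w_k}{z_{k+1}-z_k}_V\ge-2(\epsilon_k+\epsilon_{k+1}),\qquad
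\scal{Vw_k-\tau w}{z_k-z}\ge-\epsilon_k .
\end{equation}

We have $z_{k+1}-\bar z_k+w_{k+1}=(q_{k+1},0)$ with $\|q_{k+1}\|\le\tau\zeta\|g_{k+1}\|$. The first component of $z_{k+1}-\bar z_k+\frac k{k+1}w_k$ is $g_{k+1}$. Since $\tau^2\ell^2+\tau^2\zeta^2+2\tau/\beta\le2\tau\Lambda=1/2$, it follows from \eqref{eq:V} that
\begin{equation}\label{eq:one}
\|z_{k+1}-\bar z_k+w_{k+1}\|_V^2+8\epsilon_{k+1}+\tfrac12\|g_{k+1}\|^2\le\big\|z_{k+1}-\bar z_k+\tfrac k{k+1}w_k\big\|_V^2 .
\end{equation}
Let $U_k=k^2\|w_k\|_V^2+2k\scal{w_k}{z_k-p}_V$. Multiply \eqref{eq:one} by $(k+1)^2$, substitute
\[
(k+1)(z_{k+1}-\bar z_k)=(k+1)(z_{k+1}-p)-k(z_k-p),
\]
and expand. This gives
\[
U_{k+1}-U_k+2k(k+1)\scal{w_{k+1}-w_k}{z_{k+1}-z_k}_V+(k+1)^2\big(8\epsilon_{k+1}+\tfrac12\|g_{k+1}\|^2\big)\le0 .
\]
Now use the first inequality in \eqref{eq:mono}, which is not needed for $k=0$, and the identity $8(k+1)^2-4k(k+1)=4(k+1)(k+2)$. Summing from $U_0=0$ yields
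\[
U_k+4k(k+1)\epsilon_k+\tfrac12G_k\le0 .
\]
Since $\|p-kw_k-z\|_V^2=\|p-z\|_V^2+U_k-2k\scal{w_k}{z_k-z}_V$, the second inequality in \eqref{eq:mono} gives
\begin{equation}\label{eq:star}
\|p-kw_k-z\|_V^2+\tfrac12G_k\le\|p-z\|_V^2+2k\tau\|w\|\,\|z_k-z\| .
\end{equation}

By \eqref{eq:algo}, $jz_j-(j-1)z_{j-1}=p-jw_j+j(q_j,0)$. Summing over $j$ and using $\|q_j\|\le\|g_j\|/4$, we get
\begin{equation}\label{eq:avg}
\|z_k-z\|_V\le\frac1k\sum_{j=1}^k\|p-jw_j-z\|_V+\frac14\sqrt{\frac{G_k}{k}} .
\end{equation}
Let $\Omega\ge0$ be such that $\Omega^2$ is the largest left-hand side of \eqref{eq:star} among the indices $1,\dots,k$. By \eqref{eq:avg} and \eqref{eq:V}, $\|z_j-z\|\le2\Omega$ for $1\le j\le k$. Then \eqref{eq:star} gives $\Omega^2\le\|p-z\|_V^2+k\|w\|\Omega/\Lambda$, whence
\begin{equation}\label{eq:Omega}
\Omega\le\|p-z\|_V+k\|w\|/\Lambda .
\end{equation}
Moreover, $k\|w_k\|\le\frac2{\sqrt3}(\Omega+\|p-z\|_V)$ and $k\|g_k\|\le\sqrt{G_k}\le\sqrt2\,\Omega$. Therefore $kr_k\le13\|p-z\|_V+8k\|w\|/\Lambda$, and \eqref{eq:rate} follows from \eqref{eq:V}.

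Finally, let $z\in\bm Z$. By \eqref{eq:star} with $w=0$, the average in \eqref{eq:avg} is at most $\|p-z\|_V$. Applying \eqref{eq:Omega} to $(z,0)$ and to the pairs $(p,w)\in\gra M$ gives $\sqrt{G_k}\le\sqrt2\min\{\|p-z\|_V,\,k|Mp|/\Lambda\}$. This proves \eqref{eq:stab}.
\end{proof}

We can now state the comparison on each instance.

\begin{teo}\label{teo:main}
Let a method be admissible for $\CC$, let $K\ge1$ satisfy \eqref{eq:K}, and set $\Theta=K\Lambda/\ell$. The following hold for every solvable instance in $\CC$, where $c$ is an absolute constant.
\begin{enumerate}
\item\label{it:same} For every $p_0$ and all $n,k\ge1$, Algorithm~\ref{algo:anch} with $p=p_0$ satisfies
\[
\res(z_k)\le r_k\le23\res(p_n)+120\,\Theta\,\frac nk\,\res(p_0).
\]
\item\label{it:kappa} For all $R,\varepsilon>0$,
\[
N^{\dist}(R,\varepsilon)\ge\frac{\ell\,\kappa(R,2\varepsilon)}{16K},\qquad
N_*^{\dist}(R,\varepsilon)\le c\,\big(1+\Lambda\kappa(30R,\varepsilon)\big)\log\Big(2+\frac R\varepsilon\Big).
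\]
\item\label{it:comp} For $e\in\{\dist,\res\}$ and all $R,\varepsilon>0$,
\[
N_*^e(R,\varepsilon)\le c\,\Theta\,N^e\Big(30R,\frac\varepsilon{100}\Big)\log\Big(2+\frac R\varepsilon\Big).
\]
\item\label{it:poly} Let $e\in\{\dist,\res\}$ and $s>0$. If $N^e(R,\varepsilon)=O(\varepsilon^{-s})$ as $\varepsilon\downarrow0$ for every $R$, then $N_*^e(R,\varepsilon)=O(\varepsilon^{-s})$ for every $R$.
\end{enumerate}
\end{teo}

\begin{proof}
\eqref{it:same}. Since $4n/\ell\ge1/\Lambda$, \eqref{eq:speed} and \eqref{eq:yosida} give $\|p_n-p_0\|\le8\Theta n\res(p_0)$. Apply \eqref{eq:rate} with $z=J_{M/\Lambda}\,p_n$ and $w=\Lambda(p_n-z)$. For this pair, $\|w\|=\Lambda\res(p_n)$ and $\|p_0-z\|\le\|p_0-p_n\|+\res(p_n)$, and the assertion follows.

For the other assertions, run Algorithm~\ref{algo:rest} from $p_0\in\mathbb B_R$ and let $k_j$ be the length of stage $j$. By \eqref{eq:rate} with $w=0$, every stage is finite and
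\begin{equation}\label{eq:stage}
|MP_j|\le\Lambda\rho_j,\qquad\rho_j\le15R\,2^{-j},\qquad k_j\le1+\frac{30\dist(P_j)}{\rho_j}.
\end{equation}
Let $\alpha_j=\|P_j-\hat z\|_V$. By \eqref{eq:stab}, $\alpha_0\le2R$. Bounding the minimum in \eqref{eq:stab} by the geometric mean gives $\alpha_{j+1}\le\alpha_j+\frac12\sqrt{\alpha_j\rho_j}$, so $\sqrt{\alpha_{j+1}}\le\sqrt{\alpha_j}+\frac14\sqrt{\rho_j}$. Summing, $\sqrt{\alpha_j}\le5\sqrt R$. Hence $P_j\in\mathbb B_{30R}$ for all $j$.

\eqref{it:kappa}. Suppose that $n=N^{\dist}(R,\varepsilon)$ is finite, and start the method at a point $z\in\mathbb B_R\cap\dom M$ with $\dist(z)>2\varepsilon$. By \eqref{eq:speed},
\[
\tfrac12\dist(z)\le\|p_n-z\|\le8Kn|Mz|/\ell ,
\]
which is the lower bound.

For the upper bound, we may assume that $\bar\kappa=1+\Lambda\kappa(30R,\varepsilon)$ is finite. By \eqref{eq:stage}, $\dist(P_j)\le\max\{\varepsilon,\bar\kappa\rho_j\}$. It therefore suffices to complete the stages with $\rho_j>\varepsilon/\bar\kappa$. For these, \eqref{eq:stage} gives $k_j\le31\min\{\bar\kappa,30R/\rho_j\}$, because this minimum is at least $1$. Number these stages backwards by $i=0,1,\dots$. The $i$-th has $\rho_j>2^i\varepsilon/\bar\kappa$, so
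\[
N_*^{\dist}(R,\varepsilon)\le1+31\bar\kappa\sum_{i\ge0}\min\Big\{1,\frac{30R}{2^i\varepsilon}\Big\}\le c\,\bar\kappa\log\Big(2+\frac R\varepsilon\Big).
\]

\eqref{it:comp} and \eqref{it:poly} for $e=\res$. Apply \eqref{it:same} from $P_j$ with $n=N^{\res}(30R,\rho_j/100)$, when this is finite. Since $\res(P_j)\le\rho_j$, we get $r_k\le(0.23+120\Theta n/k)\rho_j$, and hence $k_j\le450\,\Theta n$. It suffices to complete the stages with $\rho_j>\varepsilon$. Numbering them backwards,
\[
N_*^{\res}(R,\varepsilon)\le1+450\,\Theta\sum_{i\ge0,\ 2^i\varepsilon<15R}N^{\res}\Big(30R,\frac{2^i\varepsilon}{100}\Big).
\]
Bounding each term by the first gives \eqref{it:comp}. Under the hypothesis of \eqref{it:poly} the terms are $O(2^{-is}\varepsilon^{-s})$, and the sum is $O(\varepsilon^{-s})$.

\eqref{it:comp} and \eqref{it:poly} for $e=\dist$. Assertion \eqref{it:comp} follows by combining the two bounds in \eqref{it:kappa}. Under the hypothesis of \eqref{it:poly}, the lower bound in \eqref{it:kappa} with $\varepsilon=\dist(z)/3$ shows that
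\begin{equation}\label{eq:holder}
(\forall R>0)(\exists c_R>0)(\forall z\in\mathbb B_R)\qquad\dist(z)^{1+s}\le c_R|Mz| .
\end{equation}
By \eqref{eq:stage}, $\dist(P_j)=O(\rho_j^{1/(1+s)})$ and $k_j=O(\rho_j^{-s/(1+s)})$, uniformly for $p_0\in\mathbb B_R$. It suffices to complete the stages with $\rho_j>\varepsilon^{1+s}/(\Lambda c_{30R})$. Their lengths are bounded by a geometric series with sum $O(\varepsilon^{-s})$.
\end{proof}

\begin{rem}\label{rem:scope}
\begin{enumerate}
\item \emph{Tuning.} The proof of Theorem~\ref{teo:speed} uses only that the $n$-th program satisfies \eqref{eq:K}. So \eqref{eq:speed} still holds if, knowing the instance and $p_0$, one selects the best program of cost at most $n$ among all that satisfy \eqref{eq:K} with the given $K$. One can take $K=2$ for every program that never increases the distance to any solution.
\item \emph{Randomization.} Let the programs be random, with a law that does not depend on the instance, and let $(p_n)$ be almost surely bounded on each solvable instance. Then for each $\pi>0$ there is $K$ such that \eqref{eq:K} holds with probability at least $1-\pi$ for each instance, $p_0$, and $n$. Otherwise, in the proof of Proposition~\ref{prop:ubp}, infinitely many of the events $\|p_{n_j}\|>2^j$ would occur with probability at least $\pi$. The instance built in Theorem~\ref{teo:speed} does not depend on the program, so \eqref{eq:speed} also holds with probability at least $1-\pi$.
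\item \emph{The logarithm in} \eqref{it:comp} \emph{is needed.} Take $A=B=\id$ on $\R$ and $L=C=D=0$. For $0<s<1/\zeta$, the point $p_0+(1+1/s)(J_{s\hat A}0,J_{s\hat B^{-1}}0)$ is the solution, and computing it before running FPDHF gives an admissible method. On the other hand, each iteration of \eqref{eq:algo} divides $\|z_k\|$ by at most $1+\tau$.
\item \emph{What is not covered.} The lower bound does not apply to arbitrary data-dependent coefficients. For example, bisection solves $x^3=0$ at a linear rate, although $\kappa(1,\varepsilon)=\varepsilon^{-2}$ for $\varepsilon<1$. Nor does it apply to methods that rely on extra structure, such as known strong monotonicity, and can be unbounded without it.
\end{enumerate}
\end{rem}

Algorithm~\ref{algo:rest} chooses its restart times from the data, so it is not itself a method in the sense of Definition~\ref{def:method}. For polynomial rates of the distance, the lower bound is also attained within that definition.

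\begin{cor}\label{cor:holder}
For a solvable instance in $\CC$ and $s>0$, the following are equivalent.
\begin{enumerate}
\item Some method that is admissible for $\CC$ has $N^{\dist}(R,\varepsilon)=O(\varepsilon^{-s})$ on this instance for every $R$.
\item The error bound \eqref{eq:holder} holds.
\end{enumerate}
If they hold, then $N_*^{\dist}(R,\varepsilon)=O(\varepsilon^{-s})$ for every $R$. Moreover, one admissible method serves in \textup{(1)} for all such instances and all $s$.
\end{cor}

\begin{proof}
The proof of Theorem~\ref{teo:main} shows that (1) implies (2), and that (2) implies the bound on $N_*^{\dist}$.

Let $Q_0=p_0$, let $Q_{j+1}$ be the result of $2^j$ iterations of \eqref{eq:algo} with $p=Q_j$, and let $p_n$ be the last $Q_j$ available at cost $n$. This is a method in the sense of Definition~\ref{def:method}. By \eqref{eq:stab},
\[
\|Q_{j+1}-\hat z\|_V\le(1+2^{-j/2})\|Q_j-\hat z\|_V .
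\]
So the method is admissible, and its iterates are bounded uniformly for $p_0\in\mathbb B_R$.

Under (2), \eqref{eq:rate} gives $\dist(Q_{j+1})^{1+s}\le c'\,2^{-j}\dist(Q_j)$, with $c'$ independent of $j$ and of $p_0\in\mathbb B_R$. The numbers $\delta_j=2^{j/s}\dist(Q_j)$ thus satisfy $\delta_{j+1}^{1+s}\le2^{1+1/s}c'\delta_j$, so they are uniformly bounded. Since $Q_j$ has cost $O(2^j)$, (1) follows.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{The complexity of one small problem}
Worst-case lower bounds give no information once the number of iterations exceeds the dimension. Theorem~\ref{teo:main} has no such restriction. Let $q\ge2$ and $\ell=1$, and consider the problem of finding
\[
x\in X=\{x\in\R^q : x_{i+1}^2\le x_i\ \text{ for }1\le i<q\}\quad\text{such that}\quad x_1=0 .
\]
This is the instance in $\CC_3$ with $f=\iota_X$, $g=\iota_{\{0\}}$, $Lx=x_1$, and $h=d=0$. We take $\hat z=0$.

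\begin{cor}
On this instance, for each $R>0$ and as $\varepsilon\downarrow0$, every method that is admissible for $\CC_3$ has $N^{\dist}(R,\varepsilon)\ge c'\varepsilon^{-(2^{q-1}-1)}$ for some $c'>0$. Algorithm~\ref{algo:rest} has $N_*^{\dist}(R,\varepsilon)=O(\varepsilon^{-(2^{q-1}-1)})$.
\end{cor}

\begin{proof}
Let $e_1$ be the first basis vector and $N_X$ the normal cone operator of $X$. Then $M(x,u)=(N_Xx+ue_1)\times\{-x_1\}$ and $\bm Z=\{0\}\times[0,+\infty[$.

The point $z=(x,0)$ with $x_i=(3\varepsilon)^{2^{q-i}}$ has $\dist(z)\ge3\varepsilon$ and $|Mz|\le(3\varepsilon)^{2^{q-1}}$. It lies in $\mathbb B_R$ for small $\varepsilon$, so Theorem~\ref{teo:main}\eqref{it:kappa} gives the lower bound.

Conversely, let $z=(x,u)\in\dom M$. Then $|x_i|\le x_1^{2^{1-i}}\le|Mz|^{2^{1-i}}$. Since $X+e_1\subset X$, every vector in $N_Xx$ has a nonpositive first coordinate, so $\max\{-u,0\}\le|Mz|$. Hence \eqref{eq:holder} holds with $1+s=2^{q-1}$, and Corollary~\ref{cor:holder} applies.
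\end{proof}

\subsection{Problems without a composite term}
A method such as FBHF is required to converge only when $\G=\{0\}$, so that $M=A+C+D$. In this subsection the cost of a program is its number of evaluations of $D$. The proof of Proposition~\ref{prop:ubp} applies without change to the classes below and provides the constant $K$.

\begin{teo}\label{teo:three}
Consider one of the following two situations.
\begin{enumerate}
\item The class consists of the instances in $\CC_1$, or in $\CC_2$, with $\G=\{0\}$, and $t=12\beta n$.
\item The class consists of the instances in $\CC_3$ with $\G=\{0\}$ and $C=0$, and $t=72\beta n^2$.
\end{enumerate}
If a method is admissible for the class, with constant $K$ in \eqref{eq:K}, then on every instance in the class, for all $p_0$ and $n\ge1$,
\[
\|p_n-p_0\|\le\sqrt8\,K\,\|p_0-J_{tM}\,p_0\| .
\]
\end{teo}

\begin{proof}
Center the instance, and let $z=J_{tM}0$, $w=-z/t\in Mz$, $m=4n+2$, and $\bm z=(z,\dots,z)\in\HH^m$. Let $A'$ and $C'$ act site by site as $A$ and $C$, with $A$ replaced at site $0$ by the normal cone operator of $\{z\}$. We construct $D'$ so that the new instance is in the class and has two properties:
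\begin{itemize}
\item[(a)] $(D'\bm x)^i=Dx$ whenever $x^{i-1}=x^i=x^{i+1}=x$;
\item[(b)] there is a solution $\bm x$ with $\|\bm x-\bm z\|\le\sqrt m\,t\|w\|=\sqrt m\,\|z\|$.
\end{itemize}
Given (a), Step~3 of the proof of Theorem~\ref{teo:speed} shows that the new output contains $m/2$ copies of $p_n$. Then (b) and \eqref{eq:K} give $\sqrt{m/2}\,\|p_n\|\le2K\sqrt m\,\|z\|$, as required.

In case (1), set $(D'\bm x)^i=Dx^{i-1}+(x^i-x^{i-1})/(2\beta)$, which satisfies (a). The operator $\id-2\beta D'$ is a cyclic shift followed by the nonexpansive map $\id-2\beta D$ at each site. Hence $D'$ is $\beta$-cocoercive. Let $T=J_{2\beta(A+C)}(\id-2\beta D)$. The point with $x^i=T^iz$ for $0\le i<m$ is a solution. Since $T$ is nonexpansive and $\|Tz-z\|\le2\beta\|w\|$, we have $\|x^i-z\|\le2\beta m\|w\|\le t\|w\|$. This is (b).

In case (2), let $D'=\nabla d'$, where
\[
d'(\bm x)=\sum_id\big((E\bm x)^i\big)+\frac1{2\beta}\|\Delta\bm x\|^2 .
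\]
Property (a) holds. The function $d'$ is convex, and so is $\|\cdot\|^2/(2\beta)-d'$ by \eqref{eq:par}. Hence $D'$ is $\beta$-cocoercive.

The new objective is $F'(\bm x)=\iota_{\{z\}}(x^0)+\sum_{i\ne0}f(x^i)+d'(\bm x)$. If $x^0=z$, then $\|x^i-z\|^2\le4|i|\,\|\Delta\bm x\|^2$. Since $\sum_i|i|=m^2/4$, this gives $\|\bm x-\bm z\|\le m\|\Delta\bm x\|$. The subgradient inequalities for $f$ and $d$ at $z$ now yield
\[
F'(\bm x)-F'(\bm z)\ge\sum_i\scal{w}{x^i-z}+\frac{\|\Delta\bm x\|^2}{2\beta}
\ge-\sqrt m\,\|w\|\,\|\bm x-\bm z\|+\frac{\|\bm x-\bm z\|^2}{2\beta m^2}.
\]
So $F'$ is coercive and has a minimizer within $2\beta m^2\sqrt m\,\|w\|\le\sqrt m\,t\|w\|$ of $\bm z$. This is (b).
\end{proof}

Case (2) is the minimization of $F=f+d$. For it, FISTA \cite{BT} starts from $y_0=v_0=p_0$ and $\theta_0=0$. For $k\ge1$ it takes $\theta_k\ge1$ with $\theta_k^2-\theta_k=\theta_{k-1}^2$ and computes
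\[
\bar y_k=y_{k-1}+\frac{v_{k-1}-y_{k-1}}{\theta_k},\qquad
y_k=\prox_{\beta f}\big(\bar y_k-\beta\nabla d(\bar y_k)\big),\qquad
v_k=y_{k-1}+\theta_k(y_k-y_{k-1}).
\]

\begin{cor}\label{cor:fista}
Let a method be admissible for the class in Theorem~\ref{teo:three}\textup{(2)}, with constant $K$. For every solvable instance in that class, every common starting point $p_0\in\dom f$, and all $n,k\ge1$,
\[
F(y_k)\le F(p_n)+1152\,K^2\,\frac{n^2}{k^2}\,\big(F(p_0)-\min F\big).
\]
\end{cor}

\begin{proof}
We recall the argument of \cite{BT}, which applies to any $x\in\dom f$. Use the proximal gradient inequality
\[
2\beta F(y_k)+\|y_k-y\|^2\le2\beta F(y)+\|\bar y_k-y\|^2
\]
at $y=y_{k-1}+(x-y_{k-1})/\theta_k$, together with the convexity of $F$. It shows that $2\beta\theta_k^2(F(y_k)-F(x))+\|v_k-x\|^2$ is nonincreasing. Since $\theta_k\ge k/2$,
\[
F(y_k)\le F(x)+\frac{2\|x-p_0\|^2}{\beta k^2}.
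\]
We may assume that $p_n\in\dom f$, and we take $x=p_n$. For $z=J_{tM}p_0$, the subgradient inequality gives $\|p_0-z\|^2\le t(F(p_0)-F(z))$. Theorem~\ref{teo:three} then gives $\|p_n-p_0\|^2\le576K^2\beta n^2(F(p_0)-\min F)$, and the result follows.
\end{proof}

Thus, if an admissible method multiplies the objective gap by $\eta$ with $n$ gradients, then FISTA multiplies it by at most $2\eta$ within $\lceil34Kn/\sqrt\eta\,\rceil$ iterations, on the same problem and from the same point.

\section{Comments on the Step-Size}\label{sec:step}

Theorem~\ref{teo:speed} limits how much \eqref{eq:steps} can be relaxed by redesigning the algorithm. On the instance $A\equiv\{a\}$, $B^{-1}\equiv\{b\}$, $L=C=D=0$, every method has the form $p_n-p_0=-(\tau_na,\sigma_nb)$. The numbers $\tau_n$ and $\sigma_n$ are its accumulated primal and dual step-sizes, including the effect of momentum. By \eqref{eq:speed}, an admissible method has
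\[
|\tau_n|,\ |\sigma_n|\le8Kn/\ell .
\]
So no admissible schedule has unbounded average step-sizes. The theorem shows that nonlinearity of the operators never lets a method exceed this speed.

Tuning the step-sizes of FPDHF is, however, not enough to attain the limit. Take $\HH=\G=\R$, $A=C=D=0$, $B^{-1}=0$, and $L=\omega\in\,]0,\ell/2]$, so that $\kappa(R,\varepsilon)\le1/\omega$. The iteration matrix of FPDHF has determinant $1-\tau\sigma\omega^2$, which is at least $1-\omega^2/\ell^2$ under \eqref{eq:steps}. Halving the distance from all starting points then takes at least a constant times $\ell^2/\omega^2$ iterations, against $O(\Lambda/\omega)$ for Algorithm~\ref{algo:rest}. This quadratic gain from restarts is known for bilinear problems \cite{AHLL,LY}. Theorem~\ref{teo:main} shows that no admissible method obtains a further polynomial gain on any instance.

\section{Conclusion}

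For splitting methods with fixed coefficients, boundedness on all solvable instances forces a speed limit on each instance. The error bound modulus of a problem is therefore a lower bound for the complexity of all these methods on that problem, over balls of starting points. A restarted anchored FPDHF matches it up to constants and a logarithmic factor, and without the logarithm for polynomial rates. The same construction yields a comparison with FISTA on each composite convex problem. It remains open which line search rules obey a similar limit, and whether the factor $\Lambda/\ell$ in Theorem~\ref{teo:main} can be removed when evaluations of $C$ and $D$ are also counted.

\begin{thebibliography}{99}
\bibitem{AHLL} D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, \emph{Math. Program.} 201 (2023).
\bibitem{AS} Y. Arjevani, O. Shamir, On the iteration complexity of oblivious first-order optimization algorithms, \emph{ICML}, 2016.
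\bibitem{BC} H. H. Bauschke, P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.
\bibitem{BT} A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, \emph{SIAM J. Imaging Sci.} 2 (2009).
\bibitem{BD} L. M. Brice\~no-Arias, D. Davis, Forward-backward-half forward algorithm for solving monotone inclusions, \emph{SIAM J. Optim.} 28 (2018).
\bibitem{COZ} Y. Cai, A. Oikonomou, W. Zheng, Accelerated algorithms for constrained nonconvex-nonconcave min-max optimization and comonotone inclusion, \emph{ICML}, 2024.
\bibitem{CP} A. Chambolle, T. Pock, A first-order primal-dual algorithm for convex problems with applications to imaging, \emph{J. Math. Imaging Vision} 40 (2011).
\bibitem{CDLZ} S. Chatterjee, J. Duchi, J. Lafferty, Y. Zhu, Local minimax complexity of stochastic convex optimization, \emph{NeurIPS}, 2016.
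\bibitem{Condat} L. Condat, A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms, \emph{J. Optim. Theory Appl.} 158 (2013).
\bibitem{Diak} J. Diakonikolas, Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities, \emph{COLT}, 2020.
\bibitem{EHN} H. W. Engl, M. Hanke, A. Neubauer, \emph{Regularization of Inverse Problems}, Kluwer, 1996.
\bibitem{Fercoq} O. Fercoq, Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient, arXiv:2206.03041.
\bibitem{Halpern} B. Halpern, Fixed points of nonexpanding maps, \emph{Bull. Amer. Math. Soc.} 73 (1967).
\bibitem{JY} R. Jiang, T. Yoon, Anchored extra-proximal methods: optimal higher-order methods for monotone inclusion problems, arXiv:2609.30212.
\bibitem{LK} S. Lee, D. Kim, Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems, \emph{NeurIPS}, 2021.
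\bibitem{LY} H. Lu, J. Yang, On the infimal sub-differential size of primal-dual hybrid gradient method and beyond, arXiv:2206.12061.
\bibitem{LY2} H. Lu, J. Yang, Restarted Halpern PDHG for linear programming, arXiv:2407.16144.
\bibitem{LTT} D. R. Luke, M. Teboulle, N. H. Thao, Necessary conditions for linear convergence of iterated expansive, set-valued mappings, \emph{Math. Program.} 180 (2020).
\bibitem{MBG} M. Morin, S. Banert, P. Giselsson, Nonlinear forward-backward splitting with momentum correction, \emph{Set-Valued Var. Anal.} 31 (2023).
\bibitem{Nem} A. S. Nemirovsky, Information-based complexity of linear operator equations, \emph{J. Complexity} 8 (1992).
\bibitem{OX} Y. Ouyang, Y. Xu, Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems, \emph{Math. Program.} 185 (2021).
\bibitem{PR} J. Park, E. K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, \emph{ICML}, 2022.
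\bibitem{Roldan} F. Rold\'an, Forward primal-dual half-forward algorithm for splitting four operators, arXiv:2310.17265.
\bibitem{RA} V. Roulet, A. d'Aspremont, Sharpness, restart, and acceleration, \emph{SIAM J. Optim.} 30 (2020).
\bibitem{Scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e, Optimal algorithms for smooth and strongly convex distributed optimization in networks, \emph{ICML}, 2017.
\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, \emph{SIAM J. Control Optim.} 38 (2000).
\bibitem{Vu} B. C. V\~u, A splitting algorithm for dual monotone inclusions involving cocoercive operators, \emph{Adv. Comput. Math.} 38 (2013).
\end{thebibliography}

\end{document}
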